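# Labelling Once for All ReLU Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active learning (AL) for graph neural networks (GNNs) is most useful when nodes can be selected before any label is seen and before the GNN is chosen. Existing methods of this kind optimize a surrogate objective and do not bound the loss of the trained network. In this paper, we prove such a bound. On any undirected graph with $d$ features per node, we sample $O(d\log^2K/\varepsilon^2)$ nodes, using leverage scores and $O(K)$ sparse matrix–vector products. For arbitrary labels, this one sample suffices to train, simultaneously, all ReLU GNNs with at most $K$ layers that aggregate with the normalized adjacency matrix. Widths, skip connections and filter coefficients are unrestricted. The squared loss is at most $1+\varepsilon$ times that of any competitor in the chosen model, plus $\varepsilon$ times the competitor's squared path norm. A single known neuron already needs $\Omega(d/\varepsilon^2)$ labels for this guarantee, and directed graphs need $\Omega(dK)$. For decoupled GNNs with an unknown low-pass filter, we remove the additive term. For small $\varepsilon$, their worst-case budget is $\Theta(\gamma\log^2(1/\varepsilon)/\varepsilon)$, where $\gamma$ is the information gain of the raw features.

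## 1 INTRODUCTION

Node labels are expensive, and they usually outlive the model for which they were bought. The paper *Cost-effective Data Labelling for Graph Neural Networks* [1] therefore asks for AL that is unsupervised, scalable and flexible. The selection should use no labels, should be cheap, and should serve whichever GNN is trained afterwards. That paper replaces the goal by a coverage-type problem, Aggregation Involvement Maximization (AIM), and approximates AIM within $1-1/e$. The link between AIM and the loss is empirical.

Whether the original goal can be met has remained unclear, for three reasons. First, for arbitrary features and labels, the published label bounds that we know of for neural models stop at one trained neuron [7–10]. Second, the important nodes change with the number of aggregation steps, so selecting separately for $K$ depths multiplies the budget by $K$. Third, skip connections let one nonlinearity combine signals that have travelled different distances, so a GNN cannot be analysed one depth at a time.

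**Our objective** is to determine how many labels it costs not to know the GNN. Our contributions are as follows:

- We give an unsupervised selector that needs $O(d\log^2K/\varepsilon^2)$ labels for all $K$-layer ReLU GNNs at once, with every layer trained (Theorem 3, the main result). The budget does not depend on the graph size, the degrees, the widths or the number of classes. Squared loss and cross-entropy are both covered.
- We show that this budget is optimal up to the factor $\log^2K$, even against supervised selectors that know the model. On directed graphs the dependence on $K$ is at least linear (Theorem 1).
- For decoupled GNNs, we obtain a purely multiplicative guarantee for every low-pass filter, with no restriction on depth. We also prove a lower bound that matches for small $\varepsilon$ (Theorems 4 and 5).

## 2 RELATED WORK

**GNN-based AL techniques.** FeatProp [2] and Grain [3] select nodes using features propagated by a specified operator. AIM [1] removes this dependence, but its guarantee concerns its own objective. Wu and Yuan [4] prove guarantees for a fixed linear space of graph signals. Cut-based label selection [5] does not use node features.

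**Agnostic active regression.** A known linear model can be trained with $O(d/\varepsilon)$ labels [6]. For one Lipschitz neuron, Gajjar, Hegde and Musco [7] showed that an additive error term is unavoidable with $\mathrm{poly}(d)$ labels. Following [8], Li and Tai [9] obtained a $(1+\varepsilon)$ guarantee for one neuron with $\tilde\Theta(d/\varepsilon^2)$ labels. Unknown link functions are treated in [8, 10]. The closest work on flexibility is by Huang, Li, Sun and Tang [11], who train the last layer on each of $k$ frozen backbones. Their budget is proportional to a sum of maximal leverage scores, which can be as large as $kd$.

**Techniques that we build on.** Path norms come from [12]. Peeling off one layer at a time gives Rademacher bounds with a factor $\sqrt K$ [13, 14]. Lemma 4 is a peeling argument that, like Sellke's [15], exploits the smaller fluctuations of signals with small norm. Isolating the label-dependent part of a loss follows [16]. Lemma 1 uses one dyadic window of the argument for Stein's maximal theorem [17]. Section 5 uses the determinant potential of online row sampling [18], the Rademacher–Menshov inequality and Menshov's example [19], and repeated sampling of residuals as in [20].

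## 3 PRELIMINARY AND PROBLEM DEFINITION

Let $G=(V,E)$ be an undirected graph with $n$ nodes, nonnegative adjacency matrix $A$, and diagonal matrix $D$ of positive degrees $D_u$. Weights and self-loops are allowed. Put
$$T=D^{-1/2}AD^{-1/2},\qquad W=AD^{-1}.$$
The matrix $T$ is symmetric with $\|T\|\le1$, and the columns of $W$ sum to 1. The features are $X\in\mathbb R^{n\times d}$, and the labels $Y\in\mathbb R^{n\times C}$ are arbitrary. Products, quotients, roots and maxima of vectors are entrywise. We write $\sigma$ for the ReLU and $\mathbf e_v$ for a coordinate vector, and we assume $K\ge2$.

**DEFINITION 1 (GNN AND PATH NORM).** *A channel is a vector in $\mathbb R^n$ built by finitely many of the following operations, which also define its path norm $\nu$.*

| Operation | Channel | Path norm |
|---|---|---|
| Input | $Xw$ | $\lVert Xw\rVert$ |
| Transformation | $\sum_i\theta_if_i$ | $\sum_i\lvert\theta_i\rvert\,\nu(f_i)$ |
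| Aggregation | $Tf$ | $\nu(f)$ |
| Activation | $\sigma(f)$ | $\nu(f)$ |

*A channel has $K$ layers if every path in its computation contains at most $K$ aggregations and at most $K$ activations. A $K$-layer GNN is a matrix $F=(f_1,\dots,f_C)$ of such channels, with $\nu(F)^2=\sum_c\nu(f_c)^2$. A model is any nonempty set of $K$-layer GNNs.*

This covers GCN, SGC, APPNP, GCNII, learned polynomial filters, and separate weights for a node and its neighbours. Biases are covered by adding a constant feature. Attention and max-pooling are not covered.

We always have $\|F\|_F\le\nu(F)$. For a GCN with weight matrices $\Theta_1,\dots,\Theta_K$, Cauchy–Schwarz gives $\nu(F)\le\|X\Theta_1\|_F\prod_{k\ge2}\|\Theta_k\|_F$.

With arbitrary labels, nothing can be guaranteed about nodes that may not be queried. We therefore allow any node to be queried and measure the loss on all nodes.

**DEFINITION 2 (FLEXIBLE ACTIVE LEARNING).** *Let $L(F)=\frac12\|F-Y\|_F^2$. A method queries at most $B$ nodes without knowing the model. It is $\varepsilon$-flexible if the following holds for every $Y$ with probability at least $0.9$. For every model $\mathcal M$, it can use the queried labels to return $\hat F\in\mathcal M$ with*
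$$L(\hat F)\le(1+\varepsilon)L(F)+\varepsilon\,\nu(F)^2\qquad\text{for all }F\in\mathcal M. \tag{1}$$

For the single neuron $F=\sigma(Xw)$ we have $\nu(F)=\|Xw\|$, so (1) is the guarantee of [9] up to rescaling $\varepsilon$.

## 4 INVOLVEMENT SAMPLING

We first reduce flexible AL to an estimation problem (Sec. 4.1) and define the sampling scores (Sec. 4.2). We then give the bounds (Sec. 4.3) and the resulting method (Sec. 4.4).

### 4.1 From AL to Uniform Estimation

**Labels enter the loss linearly.** Squared loss and softmax cross-entropy both have the form
$$L(F)=\Psi(F)-\langle F,Y\rangle+c(Y), \tag{2}$$
with $\Psi(F)=\frac12\|F\|_F^2$ and $\Psi(F)=\sum_v\ln\sum_ce^{F_{vc}}$, respectively. Evaluating $\Psi$ requires no labels, and $c(Y)$ does not affect training.

**One estimate for all GNNs.** Draw $v_1,\dots,v_B$ independently from a positive distribution $p$. For a label column $y$, set
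$$\hat y=\frac1B\sum_{i=1}^B\frac{y_{v_i}}{p_{v_i}}\mathbf e_{v_i},\qquad \xi(y)=\sup_{\nu(f)\le1}|\langle f,\hat y-y\rangle|,$$
where $f$ ranges over all $K$-layer channels. If $\xi(y)$ is small, then replacing $y$ by $\hat y$ barely changes the training objective of any GNN of moderate path norm.

### 4.2 Involvement Scores

**Direct involvement.** Let $\tau_v$ be the leverage score of node $v$, that is, the $v$-th diagonal entry of the projection onto the column space of $X$. Put $a_v=\tau_v+1/n$. Then $\|a\|_1\le d+1$, and $(Xw)_v^2\le a_v\|Xw\|^2$ for all $w$.

EXAMPLE 1. *Let $G$ be a long cycle and $X=\mathbf e_u$. The label vectors $\pm TX$ differ only at the two neighbours of $u$. Sampling by $\tau$ never sees these nodes, and uniform sampling needs $\Omega(n)$ labels to find one.*

**Indirect involvement.** The vector
$$b_t=\sum_{i=0}^tW^ia$$
records where the leverage travels within $t$ hops. Its total mass is $(t+1)\|a\|_1$, so using $b_K$ as the score would lose a factor $K$. Instead, we discount each node by how crowded its surroundings are, propagate the result, and undo the discount at the destination.

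**DEFINITION 3 (INVOLVEMENT SCORE).** *A scale is a power of two $J$ with $1\le J\le K$. Its window is $I_J=\{J,\dots,2J-1\}$, except that $I_1=\{0,1\}$. Define*
$$s^J=\sqrt{b_{3J}}\;\max_{j\in I_J}T^j\Big(\frac{a}{\sqrt{b_J}}\Big),\qquad s=\sum_Js^J.$$

### 4.3 Theoretical Analysis

We first show what no method can achieve, and then state what the scores achieve.

**THEOREM 1.** *Let $0<\varepsilon\le1/200$. The following bounds hold even for selectors that see each label before choosing the next node.*

*(a) Guarantee (1), with probability $0.9$, requires $\Omega(d/\varepsilon^2)$ labels even if $\mathcal M=\{\sigma(Xw)\}$ is known in advance.*

*(b) If $T$ may be the normalized adjacency matrix of a directed graph, an $\varepsilon$-flexible method requires at least $d(K+1)/2$ labels.*

PROOF. (a) We adapt the two-sided construction of [9] to the ReLU. For each $i\le d$, take $m$ nodes with feature $\mathbf e_i$ and $m$ nodes with feature $-\mathbf e_i$. Let $\eta=96\varepsilon<1/2$, and draw $z\in\{\pm1\}^d$ uniformly. Labels are independent Bernoulli variables, with mean $(1+\eta)/2$ on the group with feature $z_i\mathbf e_i$ and mean $(1-\eta)/2$ on the opposite group. For large $m$, with probability at least $0.99$ every group average is within $\eta/4$ of its mean.

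The sign of $w_i$ decides which of the two groups is fitted. Fitting a group with average $\bar y$ lowers $L$ by $m\bar y^2/2$ at best. So each $i$ with $\operatorname{sign}w_i\ne z_i$ costs at least $m\eta/4$ relative to the optimum. The optimum has $L\le md$ and $\nu^2\le2md$, so (1) allows at most $12\varepsilon d/\eta=d/8$ wrong signs. The expected fraction of wrong signs is therefore at most $1/8+0.11<1/4$.

Flipping $z_i$ changes the law of the transcript by a KL divergence of at most $4\eta^2$ times the expected number of queries to its two groups. Apply Pinsker's inequality and average over $i$ and $z$. The expected fraction of wrong signs is then at least $\frac12(1-\sqrt{2\eta^2B/d})$. Hence $B\ge d/(8\eta^2)$.

(b) Take $d$ disjoint directed cycles of length $K+1$. Let column $i$ of $X$ indicate one node of cycle $i$. Every vector $\pm\mathbf e_v$ is then a channel $T^jXw$ with $j\le K$ and $\nu=1$.

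If $B<d(K+1)/2$, some node $v$ is queried with probability below $1/2$ when all answers are zero. When $v$ is not queried, the runs on $y=\mathbf e_v$ and $y=-\mathbf e_v$ coincide. No output satisfies (1) for both signs with $\mathcal M=\{T^jXw:w\in\mathbb R^d\}$. So for one sign the success probability is at most $3/4$. □

In part (b), $d$ labels suffice when the depth $j$ is known. Flexibility can thus cost a factor of order $K$. On undirected graphs it costs far less (the proof is in Appendix A).

**THEOREM 2.** *On every undirected graph, $\|s\|_1\le17(d+1)(1+\log_2K)$. Moreover, there is an absolute constant $c_0$ such that, for every $y$ and every positive distribution $p$,*
$$\mathbb E\,\xi(y)^2\le\frac{c_0\log K}{B}\sum_v\frac{s_v}{p_v}\,y_v^2. \tag{3}$$
*In particular, $p=s/\|s\|_1$ gives $\mathbb E\,\xi(y)^2=O(d\log^2K/B)\,\|y\|^2$.*

### 4.4 The Solution

**Selection.** Compute $s$, and label $B$ independent draws from $p=s/\|s\|_1$. Let $\hat Y$ be the matrix with columns $\hat y$.

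The leverage scores take $O(nd^2)$ time. Scale $J$ takes $O(J)$ sparse products, so the remaining work is $O(K(n+|E|))$, with $O(n)$ extra memory.

**Training.** Given any model $\mathcal M$ and any loss of the form (2), return
$$\hat F\in\arg\min_{F\in\mathcal M}\ \Psi(F)-\langle F,\hat Y\rangle+\tfrac{\varepsilon}{3}\nu(F)^2. \tag{4}$$
As in [7–9], we count labels and do not bound the time of this non-convex minimization. If (4) is solved up to an additive error, that error is added to the bounds below.

**THEOREM 3.** *Let $\varepsilon,\delta\in(0,1)$. A budget $B=O(d\log^2K/(\varepsilon^2\delta))$ ensures the following for every $Y$, with probability at least $1-\delta$. Simultaneously for all models $\mathcal M$, all losses (2) and all $F\in\mathcal M$,*
$$L(\hat F)\le L(F)+\tfrac{2\varepsilon}{3}\nu(F)^2+\tfrac{\varepsilon}{6}\|Y\|_F^2. \tag{5}$$
*In particular, the method is $\varepsilon$-flexible with $O(d\log^2K/\varepsilon^2)$ labels.*

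PROOF. Put $\eta=\varepsilon/3$. By Theorem 2 and Markov's inequality, $\sum_c\xi(y_c)^2\le\eta^2\|Y\|_F^2$ with probability at least $1-\delta$. On this event, Cauchy–Schwarz gives
$$|\langle F,\hat Y-Y\rangle|\le\eta\,\nu(F)\|Y\|_F$$
for every $K$-layer GNN. By (4),
$$L(\hat F)-L(F)\le\eta\Big(\nu(F)^2-\nu(\hat F)^2+\big(\nu(F)+\nu(\hat F)\big)\|Y\|_F\Big).$$
Applying $\nu\|Y\|_F\le\nu^2+\frac14\|Y\|_F^2$ twice gives (5). For squared loss we have $\|Y\|_F^2\le4L(F)+2\nu(F)^2$, and (1) follows. □

The event in the proof does not depend on $\mathcal M$. The architecture may therefore be chosen, and changed any number of times, after the labels are seen.

**Mean aggregation.** GraphSAGE aggregates with $D^{-1}A=D^{-1/2}TD^{1/2}$. If $f$ is a channel for this operator, then $D^{1/2}f$ is a channel for $T$ with features $D^{1/2}X$. A second sample of the same size therefore gives (5) for these networks. In that bound, inputs cost $\|D^{1/2}Xw\|$, and $\|D^{-1/2}Y\|_F$ replaces $\|Y\|_F$.

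**When selection matters.** For one-hot labels, summing (3) over the classes shows that uniform sampling also satisfies (5). The scores are needed for real-valued labels, and to bound the error on each class relative to that class's own size. Example 1 shows that uniform sampling can need $\Omega(n)$ labels in such cases.

## 5 DECOUPLED GNNS WITH AN UNKNOWN FILTER

The additive term in (1) is necessary once a ReLU is trained [7]. It can be removed for decoupled GNNs, which predict $h(T)X\Theta$. Here $X$ may be the output of any fixed encoder.

A filter $h$ is *low-pass* if it is nondecreasing on the spectrum of $T$, with values in $[0,1]$. Examples are personalized PageRank, heat kernels, ideal cut-offs, and all mixtures of powers of $(I+T)/2$. Fix $\lambda>0$ and put
$$L_h(\Theta)=\|h(T)X\Theta-Y\|_F^2+\lambda\|\Theta\|_F^2,\qquad \gamma=\ln\det(I+X^\top X/\lambda),\qquad \kappa=\|X\|^2/\lambda.$$
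The *information gain* $\gamma$ does not depend on the graph, and $\ln(1+\kappa)\le\gamma\le d\ln(1+\kappa)$.

The filter is revealed only after labelling. We require, for every $Y$ and every fixed low-pass $h$,
$$\mathbb E\,L_h(\hat\Theta)\le(1+\varepsilon)\min_\Theta L_h(\Theta). \tag{6}$$
The next two theorems are proved in Appendix B.

**THEOREM 4.** *For all integers $d,m\ge1$ and all $\varepsilon$ below an absolute constant, there is a weighted undirected graph with $d$ features and $\gamma=dm\ln2$ on which (6) requires $\Omega(\gamma\log^2(1/\varepsilon)/\varepsilon)$ labels. This holds even for selectors that see each label before choosing the next node.*

**THEOREM 5.** *Let $\gamma\ge1$ and $0<\varepsilon\le1/2$. On every undirected graph, an unsupervised selector achieves (6) with*
$$B=O\Big(\gamma\log^2\frac{\gamma}{\varepsilon}\cdot\Big(\frac1\varepsilon+\log(1+\kappa)\Big)\Big)$$
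*labels. Given an eigendecomposition of $T$, selection and training take polynomial time.*

For $\varepsilon\le1/\gamma$ the two bounds agree up to a constant, including the squared logarithm. In the worst case, supervision is then worth only a constant factor, whereas knowing the filter lowers the budget to $O(d/\varepsilon)$ [6].

## 6 CONCLUSION

Unsupervised, scalable and flexible labelling is possible with a guarantee on the loss itself. On undirected graphs, labelling for all $K$-layer ReLU GNNs costs at most $O(\log^2K)$ times the worst-case cost of labelling for one known neuron. Our results are theoretical, and the additive term in Theorem 3 is informative only when some network of moderate path norm fits the labels well. We do not know whether any dependence on $K$ is necessary on undirected graphs.

## A PROOF OF THEOREM 2

The proof has four lemmas. Lemmas 1 and 2 concern the graph, and Lemmas 3 and 4 concern the networks. We use three standard facts.

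- **Comparison** [21]. Let $U_t,U'_t$ be centred Gaussian processes with $\mathbb E(U_t-U_{t'})^2\le\mathbb E(U'_t-U'_{t'})^2$ for all $t,t'$. Then $\mathbb E\sup_t(U_t+m_t)\le\mathbb E\sup_t(U'_t+m_t)$ for any bounded offsets $m_t$.
- **Concentration** [22, 23]. Let $g$ be a standard Gaussian vector. If $\Pr(g\in\Omega)\ge\frac12$, then $\Pr(\operatorname{dist}(g,\Omega)>t)\le\frac12e^{-t^2/2}$. A 1-Lipschitz function of $g$ has variance at most 1, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- **Symmetrization** [22]. For independent random vectors $Z_i$, independent standard Gaussians $g_i$ and any seminorm, $\mathbb E\|\sum_i(Z_i-\mathbb EZ_i)\|^2\le2\pi\,\mathbb E\|\sum_ig_iZ_i\|^2$.

**LEMMA 1.** *For every scale $J$, $\|s^J\|_1\le17\|a\|_1$.*

PROOF. Put $\phi=a/\sqrt{b_J}$. Since $W^t=D^{1/2}T^tD^{-1/2}$ and $T$ is symmetric, $(T^t)_{uv}=\sqrt{(W^t)_{uv}(W^t)_{vu}}$. By the AM–GM inequality and symmetry in $u,v$,
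$$\sum_{t=0}^J\langle\phi,T^t\phi\rangle=\sum_{t,u,v}a_ua_v\sqrt{\frac{(W^t)_{uv}}{b_J(u)}\cdot\frac{(W^t)_{vu}}{b_J(v)}}\le\sum_{t,u,v}a_u\frac{(W^t)_{uv}a_v}{b_J(u)}=\|a\|_1.$$
Every term on the left is nonnegative. The term $t=2i$ equals $\|T^i\phi\|^2$, which is nonincreasing in $i$. Hence $\psi=T^{\lfloor J/2\rfloor}\phi$ satisfies $\|\psi\|^2\le2\|a\|_1/J$.

Next we show that $\|\max_{j\in I_J}T^j\phi\|\le6\|\psi\|$. For $J=1$ this is clear, since $\psi=\phi$. For $J\ge2$, telescoping within each parity class gives
$$\max_{j\in I_J}T^j\phi\le T^J\phi+T^{J+1}\phi+\sum_{j=J}^{2J-1}|T^j(I-T^2)\phi|.$$
On $[-1,1]$ we have $|x|^i(1-x^2)\le2/(i+2)$. Taking $i=j-J/2\ge J/2$, each of the $J$ summands has norm at most $4\|\psi\|/J$. The first two terms have norm at most $\|\psi\|$ each, which proves the claim.

Finally, $\|b_{3J}\|_1\le4J\|a\|_1$. By Cauchy–Schwarz,
$$\|s^J\|_1\le\sqrt{4J\|a\|_1}\cdot6\sqrt{2\|a\|_1/J}\le17\|a\|_1.\qquad\square$$

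A *chain of size $\rho$* is a sequence of seminorms $\|f\|_j^2=\sum_u\mu_j(u)f_u^2$, with $\mu_j\ge0$ and $0\le j\le K$, such that
$$\|Tf\|_j\le\|f\|_{j+1}\quad(j<K,\ f\in\mathbb R^n),\qquad \|\sqrt a\|_j^2\le\rho\quad(j\le K).$$
The $j$-th seminorm measures signals that are $j$ aggregations away from the output. The bound on $\sqrt a$ is required for every $j$, because skip connections let an input enter at any distance.

**LEMMA 2.** *Every node $v$ has a chain of size $s_v$ with $\|f\|_0=|f_v|$.*

PROOF. We first treat one scale $J$. For $0\le j<2J$, put $e_j=\sqrt{b_{3J-j}}$ and
$$q_{J,j}(f)=e_0(v)\,\big(T^j(f^2/e_j)\big)_v.$$
This is a diagonal quadratic form, and $q_{J,0}(f)=f_v^2$.

For any vector $b\ge0$, Cauchy–Schwarz gives
$$(T\sqrt b)_u\le\Big(\sum_w\frac{A_{uw}}{D_u}\Big)^{1/2}\Big(\sum_w\frac{A_{uw}b_w}{D_w}\Big)^{1/2}=\sqrt{(Wb)_u}.$$
Since $Wb_{t-1}\le b_t$, we get $Te_{j+1}\le e_j$ whenever $j+1<2J$. A second application of Cauchy–Schwarz gives
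$$(Tf)^2\le(Te_{j+1})\cdot T(f^2/e_{j+1})\le e_j\cdot T(f^2/e_{j+1}).$$
Therefore
$$q_{J,j}(Tf)\le q_{J,j+1}(f)\qquad(j+1<2J). \tag{7}$$
Also $e_j\ge\sqrt{b_J}$, so $q_{J,j}(\sqrt a)\le s^J_v$ for $j\in I_J$.

Now we combine the scales. Let $\alpha_J=s^J_v/s_v$. These numbers are positive and sum to 1. Define
$$\|f\|_j^2=\min\Big\{\sum_{J:\,2J>j}\frac{q_{J,j}(f^J)}{\alpha_J}\ :\ \sum_{J:\,2J>j}f^J=f\Big\}.$$
The minimization separates over coordinates, so this is again a diagonal quadratic form. For $j=0$ it equals $f_v^2$, because $\sum_J\alpha_J=1$.

Take an optimal decomposition $(f^J)$ of $f$ at level $j+1$. Then $(Tf^J)$ decomposes $Tf$ at level $j$, with zero assigned to any additional scale. By (7), $\|Tf\|_j\le\|f\|_{j+1}$.

Finally, each $j\le K$ lies in some window $I_J$. Assigning all of $\sqrt a$ to that scale gives $\|\sqrt a\|_j^2\le s_v^J/\alpha_J=s_v$. □

Write $\operatorname{aconv}\mathcal H=\operatorname{conv}(\mathcal H\cup-\mathcal H)$, and let $\mathcal X=\{\sigma(Xw):\|Xw\|\le1\}$. For a set $\mathcal H$ of nonnegative vectors, define
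$$\mathsf{Act}\,\mathcal H=\sigma(\operatorname{aconv}\mathcal H),\qquad \mathsf{Agg}\,\mathcal H=T\mathcal H\cup\mathcal X.$$
Both are sets of nonnegative vectors, and $\mathcal H\subseteq\mathsf{Act}\,\mathcal H$. Put $\mathcal H_{-1}=\emptyset$ and $\mathcal H_i=\mathsf{Act}^K\mathsf{Agg}\,\mathcal H_{i-1}$ for $0\le i\le K$.

**LEMMA 3.** *Every $K$-layer channel $f$ lies in $2\nu(f)\operatorname{aconv}\mathcal H_K$.*

PROOF. We prove the following by induction on the computation of $f$. For all $i,k\le K$, if every path has at most $i$ aggregations and at most $k$ activations, then
$$f\in2\nu(f)\operatorname{aconv}(\mathsf{Act}^k\mathsf{Agg}\,\mathcal H_{i-1}).$$
For an input, use $Xw=\sigma(Xw)-\sigma(-Xw)$ and $\mathcal X\subseteq\mathsf{Act}^k\mathsf{Agg}\,\mathcal H_{i-1}$. For a transformation, use absolute convexity. For $f=\sigma(f')$, apply the hypothesis to $f'$ with $(i,k-1)$ and use the positive homogeneity of $\sigma$. For $f=Tf'$, apply it with $(i-1,K)$ and use $T\mathcal H_{i-1}\subseteq\mathsf{Act}^k\mathsf{Agg}\,\mathcal H_{i-1}$. □

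**LEMMA 4.** *Given a chain of size $\rho$, let $\Gamma_j(f)=\sum_ug_u\sqrt{\mu_j(u)}f_u$, where $g$ is a standard Gaussian vector. Then, over $K$-layer channels,*
$$\mathbb E\sup_{\nu(f)\le1}\Gamma_0(f)^2\le1152\,\rho\ln(K+1).$$

PROOF. By scaling we may assume $\rho=1$; the case $\rho=0$ is trivial. We measure the sets $\mathsf{Act}^k\mathsf{Agg}\,\mathcal H_{i-1}$ in $\|\cdot\|_{K-i}$. Each lies in the unit ball of its seminorm. Indeed, elements of $\mathcal X$ are bounded entrywise by $\sqrt a$, and both operations preserve the property.

Put $\beta=4\sqrt{\ln(K+1)}\ge3$ and
$$\Delta=\int_{\beta/2}^\infty e^{-t^2/2}\,dt\le\frac2\beta e^{-\beta^2/8}\le(K+1)^{-2}.$$
Define the potential
$$\Phi_j(\mathcal H)=\mathbb E\max\Big\{1+2\beta,\ \sup_{h\in\mathcal H}\big(\Gamma_j(h)+\beta\|h\|_j\big)\Big\}.$$
The empty set has potential $1+2\beta$. When we use the comparison inequality, the constant $1+2\beta$ is treated as the zero vector with that offset. We show that each operation raises the potential by at most $\Delta$.

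*Aggregation.* The chain property and comparison give $\Phi_j(T\mathcal H)\le\Phi_{j+1}(\mathcal H)$ for $j<K$. For $j=K$ the set $\mathcal H$ is empty. Since $\sigma$ is a contraction, comparison also gives
$$\mathbb E\sup_{\mathcal X}\Gamma_j\le\mathbb E\sup_{\|Xw\|\le1}\Gamma_j(Xw)\le\Big(\sum_u\mu_j(u)\tau_u\Big)^{1/2}\le1.$$
The variable $\sup_{\mathcal X}\Gamma_j$ is 1-Lipschitz in $g$. Adding $\mathcal X$ to a set therefore raises $\Phi_j$ by at most $\mathbb E(\sup_{\mathcal X}\Gamma_j-1-\beta)_+\le\Delta$.

*Activation.* Fix $j$. For $r\ge0$, put $Z_r(g)=\sup_{h\in\mathcal H}(\Gamma_j(h)+r\|h\|_j)$. By convexity, replacing $\mathcal H$ by $\operatorname{conv}\mathcal H$ does not change $Z_r$.

Each element of $\mathsf{Act}\,\mathcal H$ is $\sigma(f)$, where $f=\theta h-(1-\theta)h'$ with $\theta\in[0,1]$ and $h,h'\in\operatorname{conv}\mathcal H$. Since $h,h'\ge0$, we have $0\le\sigma(f)\le\theta h$, and so $\|\sigma(f)\|_j\le\theta\|h\|_j$. Compare $\Gamma_j(\sigma(f))$ with $\Gamma_j(f)$, indexed by $(\theta,h,h')$, with offsets $\beta\theta\|h\|_j$. This gives
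$$\Phi_j(\mathsf{Act}\,\mathcal H)\le\mathbb E\max\{1+2\beta,\ Z_\beta(g),\ Z_0(-g)\}\le\Phi_j(\mathcal H)+\mathbb E\big(Z_0(-g)-Z_\beta(g)\big)_+.$$

Let $m$ be a median of $Z_{\beta/2}$, and put $\Omega_-=\{Z_{\beta/2}\le m\}$ and $\Omega_+=\{Z_{\beta/2}\ge m\}$. Moving $g$ by a distance $t$ changes $\Gamma_j(h)$ by at most $t\|h\|_j$, and $\|h\|_j\le1$. Hence
$$Z_0(-g)\le m+\big(\operatorname{dist}(-g,\Omega_-)-\tfrac\beta2\big)_+,\qquad Z_\beta(g)\ge m-\big(\operatorname{dist}(g,\Omega_+)-\tfrac\beta2\big)_+.$$
By concentration, each of the two positive parts has expectation at most $\Delta/2$. So $\Phi_j(\mathsf{Act}\,\mathcal H)\le\Phi_j(\mathcal H)+\Delta$.

*Conclusion.* The set $\mathcal H_K$ is built from the empty set by $(K+1)^2$ operations, so $\Phi_0(\mathcal H_K)\le2+2\beta$. The variable $Z(g)=\sup_{\mathcal H_K}\Gamma_0$ is nonnegative and 1-Lipschitz. Thus $\mathbb EZ^2\le(2+2\beta)^2+1\le9\beta^2$. By Lemma 3,
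$$\sup_{\nu(f)\le1}|\Gamma_0(f)|\le2\max\{Z(g),Z(-g)\}.$$
The second moment of the right side is at most $72\beta^2=1152\ln(K+1)$. □

### A.1 Proof of Theorem 2

PROOF. There are at most $1+\log_2K$ scales, so Lemma 1 gives the bound on $\|s\|_1$.

Put $c_i=y_{v_i}/(Bp_{v_i})$. By symmetrization,
$$\mathbb E\,\xi(y)^2\le2\pi\,\mathbb E\sup_{\nu(f)\le1}\Big(\sum_ig_ic_if_{v_i}\Big)^2.$$
Condition on the sample. Multiply the weights of the chain of $v_i$ from Lemma 2 by $c_i^2$, and sum over $i$. The result is a chain of size $\rho=\sum_ic_i^2s_{v_i}$ with $\|f\|_0^2=\sum_ic_i^2f_{v_i}^2$.

The process $f\mapsto\sum_ig_ic_if_{v_i}$ has the same law as $\Gamma_0$ for this chain, so Lemma 4 applies. Since $\mathbb E\rho=\frac1B\sum_vy_v^2s_v/p_v$, inequality (3) follows. □

## B PROOF OF THEOREM 4 AND THEOREM 5

By rescaling $X$, assume $\lambda=1$. For a filter $h$, put $Z=h(T)X$ and $M=I+Z^\top Z$, and let $Z_v$ be row $v$ of $Z$. The minimizer of $L_h$ is $\Theta^*=M^{-1}Z^\top Y$. With $L^*=L_h(\Theta^*)$,
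$$L_h(\Theta)=L^*+\|M^{1/2}(\Theta-\Theta^*)\|_F^2. \tag{8}$$

We use the Rademacher–Menshov inequality [19]: for orthogonal vectors $f_1,\dots,f_q\in\mathbb R^n$,
$$\Big\|\max_{t\le q}\Big|\sum_{i\le t}f_i\Big|\Big\|^2\le(1+\log_2q)^2\sum_i\|f_i\|^2.$$
It follows by splitting each prefix into dyadic blocks, at most one of each length.

**LEMMA 5.** *Let $\Pi_1,\dots,\Pi_q$ be mutually orthogonal projections that sum to $I$. There is a vector $\omega\ge0$ with $\|\omega\|_1\le(1+\log_2q)^2\gamma$ and the following property. For all $1\ge h_1\ge\dots\ge h_q\ge0$ and all $w$, the vector $z=\sum_ih_i\Pi_iXw$ satisfies $z_v^2\le\omega_v(\|w\|^2+\|z\|^2)$ at every node $v$.*

PROOF. Put $X_0=I_d$, $X_i=\Pi_iX$, $N_i=\sum_{j=0}^iX_j^\top X_j$ and $P_t=\sum_{i\le t}\Pi_i$. For $0\le j\le q$, define
$$Q_j=\sum_{i\ge\max(j,1)}X_iN_i^{-1}X_j^\top,\qquad \omega_v=\sum_j\sum_c\max_t\,(P_tQ_j)_{vc}^2,$$
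where $c$ ranges over the columns of $Q_j$. The summands of $Q_j$ have orthogonal ranges. Using $1-x\le-\ln x$,
$$\sum_j\|Q_j\|_F^2=\sum_{i\ge1}\operatorname{tr}(X_iN_i^{-1}X_i^\top)=\sum_{i\ge1}\operatorname{tr}(I-N_i^{-1}N_{i-1})\le\sum_{i\ge1}\ln\frac{\det N_i}{\det N_{i-1}}=\gamma.$$
Applying the Rademacher–Menshov inequality to each column of each $Q_j$ gives the bound on $\|\omega\|_1$.

Put $h_0=1$. For each $j$ with $h_j>0$, let $H_j=\sum_i\min(1,h_i/h_j)\Pi_i$. Since $X_iw=\sum_{j\le i}X_iN_i^{-1}X_j^\top X_jw$, we have
$$z=\sum_{j:\,h_j>0}H_jQ_j\,(h_jX_jw).$$
Each $H_j$ is a convex combination of $0,P_1,\dots,P_q$, so $|(H_jQ_j)_{vc}|\le\max_t|(P_tQ_j)_{vc}|$. Also $\sum_j\|h_jX_jw\|^2=\|w\|^2+\|z\|^2$. Cauchy–Schwarz completes the proof. □

**LEMMA 6.** *For $\eta>0$, the spectrum of $T$ can be split into $q\le1+\gamma/\ln(1+\eta)$ intervals with the following property. For every low-pass $h$, there is a low-pass $\tilde h$, constant on each interval, such that $\tilde Z=\tilde h(T)X$ satisfies $\|(\tilde Z-Z)w\|^2\le\eta\,w^\top Mw$ for all $w$.*

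PROOF. Let $\theta_1>\theta_2>\cdots$ be the distinct eigenvalues of $T$, with eigenprojections $E_i$. Put $N_i=I+\sum_{j\le i}X^\top E_jX$. Group the indices by the value of $\lfloor\ln\det N_i/\ln(1+\eta)\rfloor$. This gives at most $1+\gamma/\ln(1+\eta)$ intervals, which do not depend on $h$.

For an interval $[l,r]$, we have $N_r\succeq N_l$ and $\det N_r\le(1+\eta)\det N_l$. Hence $N_r\preceq(1+\eta)N_l$. On this interval, set $\tilde h=h(\theta_l)$, and put $\Delta_l=h(\theta_l)-h(\theta_r)$. Since $\tilde h-h$ vanishes at $\theta_l$,
$$\|(\tilde Z-Z)w\|^2\le\sum_{[l,r]}\Delta_l^2\,w^\top(N_r-N_l)w\le\eta\sum_{[l,r]}\Delta_l^2\,w^\top N_lw.$$
In the last sum, the coefficient of $\|E_jXw\|^2$ is $\sum_{l\ge j}\Delta_l^2\le(\sum_{l\ge j}\Delta_l)^2\le h(\theta_j)^2$. The coefficient of $\|w\|^2$ is at most 1. So the sum is at most $w^\top Mw$. □

### B.1 Proof of Theorem 4

PROOF. Call a node $v$ *critical* if $Z_vM^{-1}Z_v^\top>2\varepsilon$ for some low-pass filter. We first show that $B$ is at least half the number of critical nodes.

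Otherwise, some critical $v$ is queried with probability below $1/2$ when all answers are zero. Take its filter and the labels $y=\pm\mathbf e_v$. Then $L^*\le1$, and the minimizers are $\pm M^{-1}Z_v^\top$. When $v$ is not queried, the two runs coincide. By (8), their common output has excess loss at least $Z_vM^{-1}Z_v^\top>2\varepsilon$ on average over the two signs. So for one sign the expected excess is greater than $\varepsilon\ge\varepsilon L^*$, contradicting (6).

We now construct many critical nodes. For even $q\ge4$, let $H$ be the $q\times q$ matrix with $H_{vi}=1/(\pi(v-i))$ off the diagonal and zeros on it. Hilbert's inequality states that $\|H\|\le1$. Put
$$O=\begin{pmatrix}H\\(I-H^\top H)^{1/2}\end{pmatrix},\qquad U=\frac1{\sqrt2}\begin{pmatrix}O\\-O\end{pmatrix}.$$
The columns $u_1,\dots,u_q\in\mathbb R^{4q}$ of $U$ are orthonormal and orthogonal to $\mathbf 1$.

Choose numbers $\theta_{j,i}\in(0,\frac1{4q})$, for $j\le m$ and $i\le q$, that decrease strictly in the lexicographic order of $(j,i)$. Component $j$ of the graph has the following adjacency matrix and feature vector:
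$$A_j=\frac{\mathbf 1\mathbf 1^\top}{4q}+\sum_i\theta_{j,i}u_iu_i^\top,\qquad x_j=\sqrt{\frac{2^{j-1}}q}\sum_iu_i.$$
The entries of $A_j$ are positive and its rows sum to 1, so $T=A$. The whole feature vector has $1+\|x\|^2=2^m$.

Take a node $v$ with $q/2<v\le q$ in component $j$, and the filter $h(\theta)=\mathbb 1[\theta\ge\theta_{j,v}]$. Then $M\le2^j$ and
$$Z_v=\sqrt{\frac{2^{j-1}}{2q}}\;\frac1\pi\sum_{i<v}\frac1{v-i},\qquad\text{so}\qquad \frac{Z_v^2}{M}\ge\frac{\ln^2(q/2)}{4\pi^2q}.$$
Let $q$ be the largest even integer for which the last expression exceeds $2\varepsilon$. Then $q=\Theta(\log^2(1/\varepsilon)/\varepsilon)$, and there are at least $mq/2$ critical nodes.

Finally, take $d$ disjoint copies of this graph, each with its own feature column. Then $\gamma=dm\ln2$ and $B\ge dmq/4$. □

### B.2 Proof of Theorem 5

PROOF. Put $\eta=\varepsilon/6$. Apply Lemma 5 to the spectral projections of the intervals from Lemma 6, in decreasing order of eigenvalue. Then $S=\|\omega\|_1=O(\gamma\log^2(\gamma/\varepsilon))$. The selector draws all its nodes independently from $p=\omega/S$, which depends on neither $h$ nor $Y$.

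Once $h$ is revealed, take $\tilde Z$ from Lemma 6. By the triangle inequality,
$$\|w\|^2+\|\tilde Zw\|^2\le(1+\sqrt\eta)^2\,w^\top Mw\le2\,w^\top Mw.$$
Lemma 5 therefore gives $\tilde Z_vM^{-1}\tilde Z_v^\top\le2\omega_v$. In particular, $\tilde Z_v=0$ whenever $p_v=0$.

The trainer splits the sample into batches and starts from $\Theta=0$. Given $\Theta$ and a fresh batch of $m$ nodes, it writes $R=Y-Z\Theta$ and sets
$$\Theta'=M^{-1}\Big(Z^\top Z\Theta+\frac1m\sum_{v\in\text{batch}}\frac{\tilde Z_v^\top R_v}{p_v}\Big).$$
This uses only the labels in the batch.

Note that $\Theta^*=M^{-1}(Z^\top Z\Theta+Z^\top R)$. So $M^{1/2}(\Theta'-\Theta^*)$ has mean $M^{-1/2}(\tilde Z-Z)^\top R$, whose squared norm is at most $\eta\|R\|_F^2$ by Lemma 6. Its total variance is at most
$$\frac1m\sum_{v:\,p_v>0}\frac{2\omega_v\|R_v\|^2}{p_v}\le\frac{2S}m\|R\|_F^2.$$
Since $\|R\|_F^2\le L_h(\Theta)$, equation (8) gives
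$$\mathbb E[L_h(\Theta')\mid\Theta]\le L^*+\Big(\eta+\frac{2S}m\Big)L_h(\Theta). \tag{9}$$

We have $L^*=\operatorname{tr}\big(Y^\top(I+ZZ^\top)^{-1}Y\big)$ and $\|Z\|^2\le\kappa$, so $L_h(0)\le(1+\kappa)L^*$. First use $\lceil\log_2(1+\kappa)\rceil$ batches of size $\lceil6S\rceil$. For these batches the factor in (9) is at most $1/2$, so the expected loss falls to at most $3L^*$.

Then use one batch of size $\lceil12S/\varepsilon\rceil$. Its factor in (9) is at most $\varepsilon/3$, which gives (6). The total number of labels is $O\big(\gamma\log^2(\gamma/\varepsilon)\,(1/\varepsilon+\log(1+\kappa))\big)$. □
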